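# Maxisets under dependent noise: what is gained by thresholding in groups?

Claude

*Autonomous unpublished manuscript*

**Abstract** The μ-thresholding rules of Autin (2008) can have larger maxisets than hard thresholding, and this advantage does not use the independence of the noise. We determine how much any procedure can gain from grouping coefficients when independence is not available. If the noise has standard normal marginals and an arbitrary joint law, then every estimator is dominated by one term-by-term rule with deterministic thresholds. The domination holds on all solid classes at once, up to a constant depending only on the exponent of the Besov risk. If the noise is jointly Gaussian with arbitrary correlations, the largest possible gain for $n$ coefficients is of exact order $\log\log n$. We deduce that block and tree μ-thresholding rules gain nothing over hard thresholding on solid classes. Without solidity, no term-by-term rule matches the maximum-block rule.

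**Keywords** Besov risk · Dependent noise · Information pooling · Maximal space · Solid sets · Thresholding rules

**Mathematics Subject Classification** Primary 62G05 · Secondary 62C07 · 62C20 · 62G20

## 1 Introduction

A wavelet estimator may treat each empirical coefficient separately, or it may let the coefficients inform one another. The maxiset approach of Cohen et al. (2001) and Kerkyacharian and Picard (2000) is well suited to comparing the two strategies, since it describes all the functions that a procedure estimates at a given rate.

Autin (2008) computed the maxisets of the μ-thresholding rules and concluded that thresholding by groups is preferable to individual thresholding. Autin et al. (2011, 2014) then identified the best members of several families of block rules. One usually explains the success of such rules by the averaging of independent errors. Yet the proof of Autin's main theorem uses only one-dimensional moments and a union bound, so his maxisets do not depend on the joint law of the errors. This suggests a question: *how much can be gained from groups, by any procedure whatever, without relying on independence?*

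In this paper we answer the question for solid classes, that is, classes which are stable when the moduli of the coefficients are decreased. Besov and weak Besov bodies are solid, and so are all models defined by a family of permitted supports, such as blocks or trees. For the risk $\mathcal B^0_{p,p}$ and $n$ coefficients, the largest factor by which an estimator can improve on term-by-term thresholding is as follows.

| Noise with $\mathcal N(0,1)$ marginals | Largest gain | See |
|---|---|---|
| independent | at least of order $(\log n)^{p/2}$ | Remark 3.1 |
| jointly Gaussian, worst correlations | of exact order $\log\log n$ | Theorems 3.2, 3.3 |
| worst joint law | bounded | Theorem 3.1 |

The upper bounds hold even for estimators that are told the law of the noise. They are also stronger than minimax statements, because the dominating rule depends on the estimator but not on the class or the rate.

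Let us compare this with earlier work. For independent noise and quadratic risk, thresholding is minimax within a logarithmic factor on general solid classes (Donoho and Johnstone 1994; Donoho 1995; see Jia and Polyanskiy 2025 for a recent use). Constant factors are known under additional structure, for instance for quadratically convex sets (Donoho et al. 1990) and Besov bodies (Donoho and Johnstone 1998). Cai (1999, 2008) showed that pooling removes a logarithm that adaptive separable rules must pay. For correlated Gaussian noise, Johnstone and Silverman (1997) proved an oracle inequality with a factor of order $\log n$. Han and Zhang (2026) study coordinatewise empirical Bayes rules under correlation, with a coordinatewise oracle as benchmark. To our knowledge, the logarithmic factor was the best available comparison with arbitrary estimators on general solid classes.

The idea closest to our first theorem is that of Meilijson and Nádas (1979). They express through deterministic thresholds the largest expected maximum of subset sums with given marginals. Other borrowed tools are credited where they are used.

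Section 2 presents the model and the estimators. Section 3 contains the three main theorems. In Sect. 4 we draw the consequences for μ-thresholding rules.

## 2 Model and procedures

### 2.1 Model

We use a periodized wavelet basis of $\mathbb L_2([0,1])$, indexed by
$$I=\{i=(j,k):\ j\ge-1,\ 0\le k<2^j\},$$
and identify a function with its sequence of coefficients $\beta$. Fix $1\le p<\infty$ and put $w_i=2^{j(p/2-1)}$. For $S\subset I$, write
$$w(S)=\sum_{i\in S}w_i,\qquad \|\beta\|_S^p=\sum_{i\in S}w_i|\beta_i|^p .$$
Thus $\|\cdot\|=\|\cdot\|_I$ is the norm of $\mathcal B^0_{p,p}$. All signals have finite norm. Moduli, minima and inequalities of sequences are taken coordinatewise.

We observe
$$y=\beta+\varepsilon\xi,\qquad \xi\sim P,\qquad 0<\varepsilon\le\varepsilon_0,$$
where $\varepsilon_0$ is fixed and small. Let $\mathcal P$ be the set of laws on $\mathbb R^I$ whose marginals are all $\mathcal N(0,1)$, and let $\mathcal G\subset\mathcal P$ consist of the jointly Gaussian ones. The product law $P_0$ gives the white noise model. Throughout, $Z$ is a standard normal variable and $\varphi$ is its density.

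### 2.2 Procedures and maxisets

A *procedure* $\hat f$ is a family of measurable maps $\hat f_{\varepsilon,P}:\mathbb R^I\to\mathbb R^I$. Its risk is
$$R_\varepsilon(\hat f,\beta,P)=\mathbb E\|\hat f_{\varepsilon,P}(\beta+\varepsilon\xi)-\beta\|^p .$$
We allow dependence on $P$, but none of the procedures that we construct uses it. The usual maxiset $\mathrm{MS}(\hat f,\rho)$ is the set of $\beta$ such that $\sup_\varepsilon\rho_\varepsilon^{-1}R_\varepsilon(\hat f,\beta,P_0)<\infty$.

**Definition 2.1** A class $\mathcal F$ is *solid* if $\beta\in\mathcal F$ and $|\gamma|\le|\beta|$ imply $\gamma\in\mathcal F$. For $\mathcal Q\subset\mathcal P$, set
$$R^{\mathcal Q}_\varepsilon(\hat f,\beta)=\sup_{P\in\mathcal Q}\ \sup_{|\gamma|\le|\beta|}R_\varepsilon(\hat f,\gamma,P).$$
The *solid maxiset* of $\hat f$ is
$$\mathrm{SMS}^{\mathcal Q}(\hat f,\rho)=\Big\{\beta:\ \sup_\varepsilon\rho_\varepsilon^{-1}R^{\mathcal Q}_\varepsilon(\hat f,\beta)<\infty\Big\}.$$

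This is the union of all solid classes $\mathcal F$ such that $\hat f$ attains the rate $\rho$ uniformly on $\mathcal F\times\mathcal Q$.

A procedure is *separable* if its $i$th coordinate is a function of $(\varepsilon,y_i)$ alone. Its risk is then the same for all $P\in\mathcal P$. For deterministic $\tau=\tau(\varepsilon)\in[0,\infty]^I$, the *term-by-term rule* $\hat f^\tau$ is the separable procedure
$$\hat f^\tau_i=y_i\mathbf 1\{|y_i|>2\varepsilon\tau_i\}.$$

As in Autin (2008), fix $m\ge4\sqrt{p+1}$ and put $\lambda_\varepsilon=m\varepsilon\sqrt{\log(1/\varepsilon)}$. Let $j_\lambda$ be the least integer with $2^{-j_\lambda}\le\lambda^2$, and let $I_\lambda=\{(j,k):j<j_\lambda\}$. For small $\lambda$,
$$\#I_\lambda\le2\lambda^{-2},\qquad w(I_\lambda)\le C\lambda^{-p}.\tag{2.1}$$
A procedure is *limited* if its coordinates outside $I_{\lambda_\varepsilon}$ vanish.

**Definition 2.2** A *μ-thresholding rule* is a limited procedure with coordinates
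$$y_i\mathbf 1\{\mu_i(\lambda_\varepsilon,y)>\lambda_\varepsilon\},\qquad i\in I_{\lambda_\varepsilon},$$
where $\mu_i(\lambda,y)\ge0$ is nonincreasing in $\lambda$ and
$$|\mu_i(\lambda,y)-\mu_i(\lambda,y')|\le\max_{i'\in I_\lambda}|y_{i'}-y'_{i'}| .$$

We have included in the definition the monotonicity assumed in Autin's main theorem. Hard thresholding, denoted by $\hat f^H$, corresponds to $\mu_i=|y_i|$. The maximum-block rule takes the maximum of $|y_{i'}|$ over the block containing $i$. The hard tree rule takes it over $i$ and its descendants in $I_\lambda$.

The letters $C,c$ denote positive constants that may change from line to line. In Sects. 3.1–3.3 they depend only on $p$. Afterwards they may also depend on other fixed parameters, such as $m$ and the rate.

## 3 Solid maxisets under dependence

### 3.1 Risk bounds and a duality lemma

Put $\nu(t)=\mathbb E|Z|^p\mathbf 1\{|Z|>t\}$, with $\nu(\infty)=0$. Then
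$$\nu(t)\le Ct^pe^{-t^2/2}\qquad(t\ge1).\tag{3.1}$$
Define
$$\Phi_\varepsilon(\tau,\beta)=\sum_{i\in I}w_i\big\{\varepsilon^p\nu(\tau_i)+(|\beta_i|\wedge\varepsilon\tau_i)^p\big\}.$$

**Lemma 3.1** *We have $R^{\mathcal P}_\varepsilon(\hat f^\tau,\beta)\le3^p\Phi_\varepsilon(\tau,\beta)$.*

*Proof* By scaling, take $\varepsilon=1$. The error in coordinate $i$ is always at most $|\xi_i|+2\tau_i$. This is at most $3|\xi_i|$ if $|\xi_i|>\tau_i$, and at most $3\tau_i$ if $|\xi_i|\le\tau_i<|\beta_i|$. In the remaining case the coefficient is killed and the error is $|\beta_i|\le\tau_i$. Finally, $\Phi_\varepsilon$ is nondecreasing in $|\beta|$. □

The next lemma is an elementary constrained risk inequality, in the spirit of Brown and Low (1996).

**Lemma 3.2** (a) *Let $\xi=Zv+\zeta$, where $v\in\mathbb R^I$ is fixed and $\zeta$ is independent of $Z$. For every measurable $h$, every $a\ge0$ and every $S\subset I$,*
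$$\|av\|_S^p\le2^p\Big(\mathbb E\|h(av+\xi)-av\|_S^p+e^{a^2/2}\,\mathbb E\|h(\xi)\|_S^p\Big).$$

(b) *For every procedure and every bounded signal $x$,*
$$\|x\|^p\le2^p\Big(R_\varepsilon^{\mathcal G}(\hat f,x)+e^{\|x\|_\infty^2/(2\varepsilon^2)}R_\varepsilon^{\mathcal G}(\hat f,0)\Big).$$

(c) *Let $\hat f$ be separable and let $\beta$ be random, independent of $\xi$. Suppose that $\beta_i=\varepsilon a$ with probability $q\le\min(1/2,e^{-a^2/2})$ and $\beta_i=0$ otherwise. Then $\mathbb E|\hat f_i-\beta_i|^p\ge2^{-p-1}q(\varepsilon a)^p$.*

*Proof* For $z\le0$ we have $\varphi(z)\le e^{a^2/2}\varphi(z+a)$. Hence
$$\mathbb E\big[\|h(av+\xi)\|_S^p\mathbf 1\{Z\le0\}\big]\le e^{a^2/2}\,\mathbb E\|h(\xi)\|_S^p.$$
To get (a), integrate over $\{Z\le0\}$ the inequality
$$\|av\|_S^p\le2^{p-1}\big(\|h(av+\xi)-av\|_S^p+\|h(av+\xi)\|_S^p\big).$$

For (b) and (c), take $\varepsilon=1$. If $x\ne0$, apply (a) with $a=\|x\|_\infty$, $v=x/a$ and $\zeta_i=(1-v_i^2)^{1/2}Z_i$, where the $Z_i$ are independent standard normal variables. The law of $\xi$ is in $\mathcal G$, which gives (b).

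For (c), let $r_t$ be the risk in coordinate $i$ when $\beta_i=t$. Then
$$qr_a+(1-q)r_0\ge\frac q2\big(r_a+e^{a^2/2}r_0\big),$$
and (a) applies with $S=\{i\}$. □

**Definition 3.1** Let $J\subset I$. A measure $\pi$ is *light on $J$* if it has total mass at most $1/4$, is carried by finitely many nonnegative sequences with finite support in $J$, and satisfies
$$\pi\{\gamma:\gamma_i\ge t\}\le e^{-t^2/2}\qquad(i\in J,\ t>0).$$

The following lemma produces thresholds from an inequality for light measures. Its separation argument is modelled on those used for factorization theorems (Maurey 1974).

**Lemma 3.3** *Let $M(\beta)\in[0,\infty]$ be nondecreasing in $|\beta|$, and let $K>0$. Suppose that every light measure on $J$ satisfies*
$$\int\|\gamma\|^p\,d\pi\le K\Big(M(0)+\int M\,d\pi\Big).\tag{3.2}$$
*Then there is $\tau\in[0,\infty]^J$ such that, for all $\beta$,*
$$\sum_{i\in J}w_i\nu(\tau_i)\le CKM(0),\qquad \sum_{i\in J}w_i(|\beta_i|\wedge\tau_i)^p\le CKM(\beta).$$

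*Proof* We may assume $M(0)<\infty$. The space $[0,\infty]^J$ is compact, and every finite partial sum above is continuous in $\tau$. Also, (3.2) remains true when a positive constant is added to $M$. By the finite intersection property, it therefore suffices to treat the case where $J$ is finite, $M(0)>0$, and only finitely many signals $\beta^1,\dots,\beta^N$ are considered, all with $M(\beta^l)<\infty$. Put
$$A_0(\tau)=\frac{\sum_Jw_i\nu(\tau_i)}{M(0)},\qquad A_l(\tau)=\frac{\sum_Jw_i(|\beta^l_i|\wedge\tau_i)^p}{M(\beta^l)}\quad(1\le l\le N).$$

We claim that for every probability vector $(\theta_0,\dots,\theta_N)$ there is $\tau$ with
$$\sum_{l=0}^N\theta_lA_l(\tau)\le C_1K,\tag{3.3}$$
where $C_1$ depends only on $p$. For $l\ge1$ let $\pi_l=\theta_lM(0)/(4M(\beta^l))$, so that $\sum\pi_l\le1/4$. Define
$$G_i(t)=\sum_{l\ge1}\pi_l\mathbf 1\{|\beta_i^l|\ge t\},\qquad \tau_i=\inf\{t>0:G_i(t)>e^{-t^2/2}\}\in[1,\infty].$$
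For $t<\tau_i$ we have $G_i(t)\le e^{-t^2/2}$. If $\tau_i<\infty$, the monotonicity of $G_i$, used on both sides of $\tau_i$, gives $G_i(\tau_i)=e^{-\tau_i^2/2}$.

Let $\gamma^l=(|\beta^l|\wedge\tau)\mathbf 1_J$. The measure $\pi=\sum\pi_l\delta_{\gamma^l}$ is then light. Since $M(\gamma^l)\le M(\beta^l)$, (3.2) gives
$$D:=\int\|\gamma\|^pd\pi\le\tfrac54KM(0).$$
On the one hand, $\sum_{l\ge1}\theta_lA_l(\tau)=4D/M(0)$. On the other hand, when $\tau_i<\infty$, (3.1) gives
$$\int\gamma_i^p\,d\pi\ge\tau_i^pe^{-\tau_i^2/2}\ge c\,\nu(\tau_i),$$
so that $A_0(\tau)\le CD/M(0)$. This proves (3.3).

The convex hull of the vectors $(A_l(\tau))_{0\le l\le N}$ must meet the open convex set $\{x:\max_lx_l<2C_1K\}$. Otherwise a separating hyperplane would provide a probability vector contradicting (3.3). So there is a random $\tau$, taking finitely many values, with $\mathbb EA_l(\tau)<2C_1K$ for all $l$.

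Let $\bar\tau_i$ be a median of $\tau_i$. Every nonnegative monotone function $g$ satisfies $g(\bar\tau_i)\le2\mathbb Eg(\tau_i)$. Each $A_l$ is a sum of such functions, so $A_l(\bar\tau)\le4C_1K$ for all $l$. □

### 3.2 Main result

**Theorem 3.1** *For every procedure $\hat f$ there are deterministic thresholds $\tau=\tau(\varepsilon)$ such that, for all $\varepsilon$ and all $\beta$,*
$$R^{\mathcal P}_\varepsilon(\hat f^\tau,\beta)\le3^p\Phi_\varepsilon(\tau,\beta)\le C\,R^{\mathcal P}_\varepsilon(\hat f,\beta),$$
*where $C$ depends only on $p$. In particular, for all rates $\rho$ simultaneously,*
$$\mathrm{SMS}^{\mathcal P}(\hat f,\rho)\subset\mathrm{SMS}^{\mathcal P}(\hat f^\tau,\rho).$$

*Proof* Fix $\varepsilon$, rescale it to $1$, and put $M(\beta)=R_1^{\mathcal P}(\hat f,\beta)$. By Lemmas 3.1 and 3.3, it is enough to prove (3.2) for $J=I$ and $K=C$. The idea is to build a noise that imitates a signal drawn from $\pi$.

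Let $\pi$ be light and let $\pi'=\pi+\frac14\delta_0$, which has mass at most $1/2$. Let $U$ have independent coordinates, uniform on $[-1,0]$. Define a measure $Q$ on $\mathbb R^I$ by
$$Q(B)=\varphi(0)\int\mathbb P(\gamma+U\in B)\,d\pi'(\gamma).$$
Its $i$th marginal has density
$$g_i(t)=\varphi(0)\,\pi'\{\gamma:\gamma_i-1\le t\le\gamma_i\}.$$
This density vanishes for $t<-1$. For $-1\le t\le0$ it is at most $\varphi(0)/2\le\varphi(t)$. For $t>0$ it is at most $\varphi(0)e^{-t^2/2}=\varphi(t)$, by lightness. Thus $g_i\le\varphi$ everywhere.

Let $\omega<1$ be the mass of $Q$. Then
$$P=Q+(1-\omega)\bigotimes_{i\in I}\frac{\varphi(t)-g_i(t)}{1-\omega}\,dt$$
belongs to $\mathcal P$. Write $h=\hat f_{1,P}$. Since $P\ge Q$,
$$M(0)\ge\varphi(0)\int\mathbb E\|h(\gamma+U)\|^p\,d\pi(\gamma).$$
Since $P$ dominates $\varphi(0)/4$ times the law of $U$, we also have, for each $\gamma$,
$$M(\gamma)\ge\frac{\varphi(0)}4\,\mathbb E\|h(\gamma+U)-\gamma\|^p.$$
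The triangle inequality now gives
$$\int\|\gamma\|^pd\pi\le\frac{2^{p-1}}{\varphi(0)}\Big(M(0)+4\int M\,d\pi\Big),$$
which is (3.2). □

**Corollary 3.1** *For every solid class $\mathcal F$ and every $\varepsilon$,*
$$\sup_{P\in\mathcal P}\ \inf_{\hat f}\ \sup_{\beta\in\mathcal F}R_\varepsilon(\hat f,\beta,P)\ \asymp\ \inf_\tau\ \sup_{\beta\in\mathcal F}\Phi_\varepsilon(\tau,\beta),$$
*with constants depending only on $p$. A term-by-term rule attains this order without knowing $P$.*

*Proof* The upper bound is Lemma 3.1. For the lower bound, choose a nearly minimax $\hat f_{\varepsilon,P}$ for each $P$ and apply Theorem 3.1. □

### 3.3 Jointly Gaussian noise

The law built above is in general not Gaussian. A Gaussian noise can still imitate a light measure, provided we treat one range of amplitudes at a time.

**Theorem 3.2** *Fix $\varepsilon$, and suppose that all the maps $\hat f_{\varepsilon,P}$ vanish outside a set $J$ of $n\ge16$ indices. Then there is $\tau$, infinite outside $J$, such that for all $\beta$,*
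$$R^{\mathcal P}_\varepsilon(\hat f^\tau,\beta)\le C\log\log n\ R^{\mathcal G}_\varepsilon(\hat f,\beta).$$
*In particular, for every limited procedure $\hat f$ there is a limited term-by-term rule such that, for all rates $\rho$,*
$$\mathrm{SMS}^{\mathcal G}(\hat f,\rho_\varepsilon)\subset\mathrm{SMS}^{\mathcal P}\big(\hat f^\tau,\ \rho_\varepsilon\log\log(1/\varepsilon)\big).$$

*Proof* Take $\varepsilon=1$ and $M(\beta)=R_1^{\mathcal G}(\hat f,\beta)$. The indices outside $J$ contribute $\|\beta\|^p_{I\setminus J}\le M(\beta)$ to $\Phi_1(\tau,\beta)$. It therefore suffices to prove (3.2) with $K=C\log\log n$.

Let $\pi$ be light on $J$ and put $W=M(0)+\int M\,d\pi$. Let $H$ be the least integer with $4^H\ge4\log n$. Divide the coordinates of $\gamma$ according to which of the intervals
$$[0,1),\qquad[2^l,2^{l+1})\quad(0\le l<H),\qquad[2^H,\infty)$$
contains their value. We show that each of these $H+2\le C\log\log n$ parts contributes at most $CW$ to $\int\|\gamma\|^pd\pi$.

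*Small amplitudes.* Apply Lemma 3.2(b) to $x=\gamma\mathbf 1\{\gamma<1\}$ and integrate.

*Large amplitudes.* Let $x=\gamma\mathbf 1\{\gamma\ge2^H\}$ and $A=\|x\|_\infty$. For $t\ge2^H$,
$$\pi\{A\ge t\}\le ne^{-t^2/2}\le e^{-t^2/4}.$$
The bound $e^{-t^2/4}$ also holds for $0<t<2^H$, because $A$ takes no value in that interval. Hence $\int e^{A^2/8}d\pi\le5/4$. Apply Lemma 3.2(b) to $x/2$ and integrate.

*Intermediate amplitudes.* Fix $a=2^l$ and put
$$S(\gamma)=\{i:a\le\gamma_i<2a\},\qquad q=e^{-a^2/2},\qquad N=\lceil1/(2q)\rceil.$$
Complete $\pi$ to a probability by adding mass at $0$, and draw $\gamma^1,\dots,\gamma^N$ independently from it. The sets
$$T_b=S(\gamma^b)\setminus\bigcup_{b'\ne b}S(\gamma^{b'}),\qquad 1\le b\le N,$$
are disjoint. A given index belongs to $S(\gamma^{b'})$ with probability at most $q$, and $(N-1)q\le1/2$. Therefore
$$\mathbb E\,w(T_b)\ge\frac12\int w(S(\gamma))\,d\pi.\tag{3.4}$$

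Fix the outcome of the draw. Let $\xi_i=Z_b$ for $i\in T_b$, where the $Z_b$ and all the remaining coordinates of $\xi$ are independent standard normal variables. The law $P$ of $\xi$ is in $\mathcal G$. With $h=\hat f_{1,P}$, $v=\mathbf 1_{T_b}$ and $S=T_b$, Lemma 3.2(a) gives
$$a^pw(T_b)\le2^p\big(M(\gamma^b)+q^{-1}\mathbb E\|h(\xi)\|_{T_b}^p\big).$$
Since the $T_b$ are disjoint, the risk at zero is counted only once when we sum over $b$:
$$a^p\sum_bw(T_b)\le2^p\Big(\sum_bM(\gamma^b)+q^{-1}M(0)\Big).$$
Average over the draw and divide by $N$. Using (3.4) and $Nq\ge1/2$, we obtain $a^p\int w(S(\gamma))\,d\pi\le CW$. As $\|\gamma\|^p_{S(\gamma)}\le(2a)^pw(S(\gamma))$, this is the required bound.

The statement on maxisets follows from (2.1). □

### 3.4 Optimality of the iterated logarithm

From now on $s>0$ and $r=p/(1+2s)$, so that $p-r=2sp/(1+2s)$.

**Theorem 3.3** *For every $p\ge1$ and $s>0$ there are a solid class $\mathcal F$ and a limited procedure $\hat f$, not depending on $P$, with the following properties.*

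(i) *For all $\varepsilon$, $\ \sup_{\beta\in\mathcal F}R_\varepsilon^{\mathcal G}(\hat f,\beta)\le C\varepsilon^{p-r}$.*

(ii) *For every separable procedure $\hat g$ there is $\beta\in\mathcal F$ such that*
$$\limsup_{\varepsilon\to0}\frac{R_\varepsilon(\hat g,\beta,P_0)}{\varepsilon^{p-r}\log\log(1/\varepsilon)}>0.$$

*Proof* We construct groups made of $L$ layers, in such a way that a Gaussian noise is unlikely to be large on many layers of the same group.

*Step 1: the groups.* Put $a_l=2^{l/2}$ and $q_l=2^{-2^l}$, so that
$$e^{-a_l^2}\le q_l\le e^{-a_l^2/2}.$$
Let $\mathbb F$ be the field with $N=2^{2^L}$ elements. For $1\le l\le L$, choose a set $H_l\subset\mathbb F$ of cardinality $q_lN$ and an integer $D_l\ge1$. Let $\Omega_1,\dots,\Omega_L$ be disjoint sets, where $\Omega_l$ is a copy of $\mathbb F^2\times\{1,\dots,D_l\}$. For $u\in\mathbb F$, define
$$S_u^l=\{(x,x',t)\in\Omega_l:\ ux+x'\in H_l\},\qquad S_u=\bigcup_{l=1}^LS_u^l.$$
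If $u\ne u'$, the map $(x,x')\mapsto(ux+x',u'x+x')$ is a bijection of $\mathbb F^2$. So, under the uniform law on $\Omega_l$, the sets $S_u^l$ are pairwise independent events of probability $q_l$. This is the familiar construction from universal hashing (Carter and Wegman 1979). We write $\operatorname{av}_S$ for the average over $i\in S$.

**Lemma 3.4** *For every $\kappa>0$ there is $C_\kappa$, independent of $L$ and of the $D_l$, such that every jointly Gaussian $\xi$ with $\mathcal N(0,1)$ marginals satisfies*
$$\mathbb E\max_{u\in\mathbb F}\sum_{l=1}^La_l^{-\kappa}\operatorname{av}_{S_u^l}|\xi_i|^\kappa\le C_\kappa.$$

*Proof* Constants here depend only on $\kappa$. Fix an even integer $d\ge\kappa$ and put
$$Y_l=\operatorname{av}_{\Omega_l}\xi_i^d,\qquad X_u^l=\operatorname{av}_{S_u^l}\xi_i^d-Y_l,\qquad\delta_u^l=\big(\mathbb E(X_u^l)^2\big)^{1/2}.$$
Minkowski's inequality gives $\delta_u^l\le C$. The functions $q_l^{-1}\mathbf 1_{S_u^l}-1$, $u\in\mathbb F$, are orthogonal for the uniform law on $\Omega_l$, with squared norms at most $1/q_l$. Their inner products with $(\xi_i^d)$ are the $X_u^l$. By Bessel's inequality,
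$$\sum_u(\delta_u^l)^2\le q_l^{-1}\,\mathbb EZ^{2d}\le Ce^{2^l}.\tag{3.5}$$

Jensen's inequality and subadditivity give
$$\operatorname{av}_{S_u^l}|\xi_i|^\kappa\le Y_l^{\kappa/d}+|X_u^l|^{\kappa/d}.$$
Since $\sum_la_l^{-\kappa}\mathbb EY_l^{\kappa/d}\le C$, it remains to bound $\mathbb E\max_uT_u$, where
$$T_u=\sum_la_l^{-\kappa}|X_u^l|^{\kappa/d}.$$

We use Gaussian hypercontractivity (Janson 1997, Theorem 5.10): a polynomial $X$ of degree at most $d$ in jointly Gaussian variables satisfies $\|X\|_{L^z}\le(z-1)^{d/2}\|X\|_{L^2}$ for $z\ge2$. It yields
$$\|T_u\|_{L^z}\le z^{\kappa/2}\sigma_u,\qquad\sigma_u:=\sum_la_l^{-\kappa}(\delta_u^l)^{\kappa/d}.\tag{3.6}$$

Put $U_0=\emptyset$ and, for each integer $h\ge1$,
$$U_h=\{u:\ \delta_u^l>a_h^{-d}\text{ for some }l\le h\wedge L\}.$$
These sets increase with $h$. By (3.5),
$$\#U_h\le Ch\,a_h^{2d}e^{2^h}\le e^{C2^h}.$$
If $h\ge0$ and $u\notin U_h$, then
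$$\sigma_u\le a_h^{-\kappa}\sum_{1\le l\le h}a_l^{-\kappa}+C\sum_{l>h}a_l^{-\kappa}\le Ca_h^{-\kappa}.$$
Thus (3.6), with $z=2^h$, shows that $\|T_u\|_{L^{2^h}}\le C$ for $u\in U_h\setminus U_{h-1}$. If $u$ lies in no $U_h$, then $T_u=0$ almost surely. Markov's inequality and a union bound give, for a suitable $C_2$ and all $t\ge2C_2$,
$$\mathbb P\big(\max_uT_u>t\big)\le\sum_{h\ge1}(C_2/t)^{2^h}\le2(C_2/t)^2.$$
Integration in $t$ proves the lemma. □

*Step 2: one resolution level.* For large $j$, put
$$L=\lfloor\tfrac12\log_2j\rfloor,\qquad\Gamma=2^{j-2\sqrt j},\qquad w=2^{j(p/2-1)},\qquad\eta_j=(w\Gamma)^{-1/r}.$$
Then $N\le2^{\sqrt j}$ and $\Gamma\ge a_L^pN^2$. Choose $D_l=\lceil\Gamma/(a_l^pq_lN^2)\rceil$. This gives
$$\Gamma\le a_l^p\,\#S_u^l\le2\Gamma,\qquad\sum_l\#\Omega_l\le2\Gamma LN\le2^j.\tag{3.7}$$
We may therefore place the sets $\Omega_l$ inside level $j$. Put $b_i=\eta_ja_l$ for $i\in\Omega_l$, and $b_i=0$ elsewhere. Let $\mathcal F_j$ consist of the $\beta$ such that $|\beta|\le b\mathbf 1_{S_u}$ for some $u$.

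Let $\tilde y_i$ be the projection of $y_i$ onto $[-b_i,b_i]$. Choose $\hat u$ maximizing $\|\tilde y\|_{S_u}$, breaking ties in a fixed order, and estimate level $j$ by $\tilde y\mathbf 1_{S_{\hat u}}$.

Suppose that $|\beta|\le b\mathbf 1_{S_u}$, and put $\Delta=\max_{u'}\|\tilde y-\beta\|_{S_{u'}}$. By the choice of $\hat u$,
$$\|\tilde y\|_{S_u\setminus S_{\hat u}}\le\|\tilde y\|_{S_{\hat u}\setminus S_u}\le\Delta.$$
Hence $\|\beta\|_{S_u\setminus S_{\hat u}}\le2\Delta$, and the error has norm at most $3\Delta$. For $0<\kappa\le p$,
$$|\tilde y_i-\beta_i|^p\le(\varepsilon|\xi_i|\wedge2b_i)^p\le2^p(\varepsilon|\xi_i|)^\kappa b_i^{p-\kappa}.$$
By (3.7) and Lemma 3.4, the risk at level $j$ under any $P\in\mathcal G$ is at most
$$C_\kappa'\,w\Gamma\eta_j^p(\varepsilon/\eta_j)^\kappa=C_\kappa'\,\eta_j^{p-r}(\varepsilon/\eta_j)^\kappa.\tag{3.8}$$

Now let $\hat g$ be separable. Take $\varepsilon=\eta_j$ and $\beta=b\mathbf 1_{S_u}$, with $u$ uniform on $\mathbb F$. An index $(x,x',t)\in\Omega_l$ with $x\ne0$ belongs to $S_u$ with probability $q_l$. Such indices make up at least half of $\Omega_l$. By Lemma 3.2(c) and (3.7), there is $u_j$ for which the risk of $\hat g$ at level $j$ is at least
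$$c\,w\eta_j^p\sum_la_l^pq_l\,\#\Omega_l\ge cL\eta_j^{p-r}.\tag{3.9}$$

*Step 3: all levels.* Fix $j_0$ large. Let $\mathcal F$ consist of the sequences that vanish below level $j_0$ and whose level $j$ lies in $\mathcal F_j$ for each $j\ge j_0$. This class is solid. Let $\hat f$ use the rule of Step 2 for $j_0\le j<j_{\lambda_\varepsilon}$ and vanish elsewhere.

Apply (3.8) with $\kappa=p$ and with $\kappa=(p-r)/2$. The levels below $j_{\lambda_\varepsilon}$ contribute at most
$$C\varepsilon^{p-r}\sum_{j\ge j_0}\min\big\{(\varepsilon/\eta_j)^r,\ (\eta_j/\varepsilon)^{(p-r)/2}\big\}\le C\varepsilon^{p-r},$$
because $\eta_{j+1}/\eta_j\to2^{-(1+2s)/2}<1$.

Moreover $\eta_j=2^{-j(1+2s)/2+o(j)}$. So every element of $\mathcal F_j$ satisfies
$$\|\beta\|^p\le2L\eta_j^{p-r}\le C2^{-j(1+s)(p-r)/2}.$$
The remaining levels thus contribute at most $C\lambda_\varepsilon^{(1+s)(p-r)}\le C\varepsilon^{p-r}$. This proves (i).

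For (ii), take the signal whose level $j$ is $b\mathbf 1_{S_{u_j}}$ for every $j\ge j_0$. The risk of $\hat g$ at one level does not depend on the other levels. So (3.9) applies at each $\varepsilon=\eta_j$, and there $L\asymp\log\log(1/\eta_j)$. □

**Remark 3.1** Under independence the gain can be much larger, by the usual mechanism of block thresholding. Within one level, take $k$ disjoint blocks of $k$ indices, and consider the signals supported by one block and bounded by $\varepsilon\sqrt{2\log k}$. Under $P_0$, each block sum of $|\xi_i|^p$ has mean and variance $O(k)$, so the largest has expectation $O(k)$. The rule of Step 2 therefore has risk $O(wk\varepsilon^p)$. By Lemma 3.2(c), every separable rule has maximal risk at least $cwk\varepsilon^p(\log k)^{p/2}$.

## 4 Applications to μ-thresholding rules

We call a rate *regular* if $\rho_\varepsilon=\varepsilon^\alpha(\log(1/\varepsilon))^{\alpha'}$, up to a constant, with $0<\alpha<p$ and $\alpha'\in\mathbb R$. This includes $\varepsilon^{p-r}$ and $\lambda_\varepsilon^{p-r}$. We first make precise the observation from which we started. The argument is essentially that of Autin (2008, Theorem 3.1).

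**Proposition 4.1** *Let $\hat f_\mu$ be a μ-thresholding rule and let $\rho$ be regular. If $\beta\in\mathrm{MS}(\hat f_\mu,\rho)$, then $\hat f_\mu$ attains the rate $\rho$ at $\beta$ uniformly in $P\in\mathcal P$. Moreover,*
$$\mathrm{SMS}^{\{P_0\}}(\hat f_\mu,\rho)=\mathrm{SMS}^{\mathcal P}(\hat f_\mu,\rho).$$

*Proof* Put
$$\Lambda(\lambda,t)=\{i\in I_\lambda:\mu_i(\lambda,\beta)>t\},\qquad B(\lambda,t)=\|\beta\|^p_{I\setminus\Lambda(\lambda,t)},\qquad V(\lambda,t)=w(\Lambda(\lambda,t)).$$
Write $\lambda=\lambda_\varepsilon$ and let $E=\{\max_{I_\lambda}\varepsilon|\xi_i|\le\lambda/2\}$. For every $P\in\mathcal P$, a union bound gives
$$P(E^c)\le C\lambda^{-2}\varepsilon^{m^2/8}\le C\varepsilon^{2p}.$$
By the Cauchy–Schwarz inequality, $\mathbb E|\xi_i|^p\mathbf 1_{E^c}\le C\varepsilon^p$. On $E$, the set of kept indices contains $\Lambda(\lambda,2\lambda)$ and is contained in $\Lambda(\lambda,\lambda/2)$. Using (2.1), we obtain, for small $\varepsilon$,
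$$R_\varepsilon(\hat f_\mu,\beta,P)\ge c\big\{B(\lambda,\lambda/2)+\varepsilon^pV(\lambda,2\lambda)\big\},$$
$$R_\varepsilon(\hat f_\mu,\beta,P)\le C\big\{B(\lambda,2\lambda)+\varepsilon^pV(\lambda,\lambda/2)+\varepsilon^p(1+\|\beta\|^p)\big\}.\tag{4.1}$$

Monotonicity gives $B(\lambda,2\lambda)\le B(4\lambda,2\lambda)$ and $V(\lambda,\lambda/2)\le V(\lambda/4,\lambda/2)$. Choose $\varepsilon'\asymp\varepsilon$ and $\varepsilon''\asymp\varepsilon$ with $\lambda_{\varepsilon'}=4\lambda$ and $\lambda_{\varepsilon''}=\lambda/4$. Then
$$\sup_{P\in\mathcal P}R_\varepsilon(\hat f_\mu,\beta,P)\le C\big\{R_{\varepsilon'}(\hat f_\mu,\beta,P_0)+R_{\varepsilon''}(\hat f_\mu,\beta,P_0)+\varepsilon^p(1+\|\beta\|^p)\big\}.$$
For $\varepsilon$ bounded away from zero, the risk is at most $C(1+\|\beta\|^p)$. The constants do not depend on $\beta$, so both assertions follow. □

Together with Theorem 3.1, this gives a statement about the white noise model alone: *for every μ-thresholding rule, a single term-by-term rule has a solid maxiset at least as large at every regular rate.*

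### 4.1 On adaptive procedures

If a procedure converges polynomially faster at the zero function, as adaptive procedures do, the dominating rule can be taken to be ordinary hard thresholding.

**Proposition 4.2** *Let $\hat f$ be limited and let $\rho$ be regular. Suppose that $R_\varepsilon^{\mathcal G}(\hat f,0)\le C\varepsilon^\delta\rho_\varepsilon$ for some $\delta>0$. Then*
$$\mathrm{SMS}^{\mathcal G}(\hat f,\rho)\subset\mathrm{SMS}^{\mathcal P}(\hat f^H,\rho).$$
*In particular, every μ-thresholding rule with $\mu_i(\lambda,0)=0$ satisfies $\mathrm{SMS}^{\{P_0\}}(\hat f_\mu,\rho)\subset\mathrm{MS}(\hat f^H,\rho)$.*

*Proof* Let $\beta\in\mathrm{SMS}^{\mathcal G}(\hat f,\rho)$, and let the constants depend on $\beta$. Lemma 3.2(b), applied to $x=|\beta|\wedge\varepsilon\sqrt{2\delta\log(1/\varepsilon)}$, gives $\|x\|^p\le C\rho_\varepsilon$. Hence
$$\big\||\beta|\wedge\lambda_\varepsilon\big\|^p\le C\rho_\varepsilon.\tag{4.2}$$
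Since $\hat f$ is limited, we also have $\|\beta\|^p_{I\setminus I_{\lambda_\varepsilon}}\le C\rho_\varepsilon$.

Now $\hat f^H=\hat f^\tau$, with $\tau_i=\lambda_\varepsilon/(2\varepsilon)$ on $I_{\lambda_\varepsilon}$ and $\tau_i=\infty$ elsewhere. By (2.1) and (3.1),
$$\varepsilon^p\sum_iw_i\nu(\tau_i)\le C\varepsilon^{m^2/8}\le C\rho_\varepsilon.$$
Lemma 3.1 gives the first assertion.

If $\mu_i(\lambda,0)=0$, then (4.1) shows that $R_\varepsilon^{\mathcal P}(\hat f_\mu,0)\le C\varepsilon^p$. The second assertion follows from the first and Proposition 4.1. □

The condition $\mu_i(\lambda,0)=0$ holds for all the block and tree examples of Autin (2008).

**Remark 4.1** Inequality (4.2) does not require $\hat f$ to be limited. For $\beta_{jk}=c2^{-j(s+1/2)}$, its left side is of order $\lambda_\varepsilon^{p-r}$. So no procedure attains the rates $\varepsilon^{2sp/(1+2s)}$, uniformly over $\mathcal G$, on the balls of $\mathcal B^s_{p,\infty}$ for two different values of $s$. The logarithm saved by the block rule of Cai (1999) cannot be saved under all correlations, even when they are known.

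### 4.2 On the maximum-block rule

It remains to see that solidity cannot be dropped. Consider the maximum-block rule whose blocks at level $j$ have length $\ell_j$, a power of two. Assume that $\ell_j\to\infty$ and $\ell_j\le C(j+2)^{p/2}$. These lengths are within the range of Autin (2008, Proposition 4.3), where the rule is compared with hard thresholding. We compare it with all separable procedures.

**Proposition 4.3** *For every $s>0$ and every separable procedure $\hat g$, there is $\beta\notin\mathrm{MS}(\hat g,\lambda_\varepsilon^{p-r})$ at which the maximum-block rule attains the rate $\lambda_\varepsilon^{p-r}$ uniformly in $P\in\mathcal P$.*

*Proof* Fix $0<\delta<\min(1,(p-r)/2)$. Write $w_j=2^{j(p/2-1)}$ and put
$$K_j=\lceil2^{(1-\delta)j}\rceil,\qquad\omega_j=\ell_j^{-(p-r)/(2p)},\qquad A_j=\big(\omega_j/(w_jK_j)\big)^{1/r}.$$
Then $A_j\le2^{-j/2}$. Choose an infinite set of large levels on which $\sum\omega_j<\infty$. At each of these levels, select $K_j$ blocks. In each selected block, set the first coefficient equal to $A_j$ and the others equal to $A_j\ell_j^{-1/p}$. All other coefficients are zero.

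Level $j$ contributes at most $2\omega_jA_j^{p-r}$ to $\|\beta\|^p$, and $j\ge j_\lambda$ implies $A_j\le\lambda$. Also, with $\lambda=\lambda_\varepsilon$, we have $\varepsilon^p\ell_j\le C\lambda^p$ for $j<j_\lambda$. Summing over the chosen levels, we get
$$B(\lambda,2\lambda)\le2\sum_{A_j\le2\lambda}\omega_jA_j^{p-r}\le C\lambda^{p-r},$$
$$\varepsilon^pV(\lambda,\lambda/2)\le C\lambda^p\sum_{A_j>\lambda/2}\omega_jA_j^{-r}\le C\lambda^{p-r}.$$
By (4.1), the block rule attains the stated rate, whichever blocks are selected.

Now select the blocks of level $j$ uniformly at random. For large $j$, each is selected with probability $K_j\ell_j2^{-j}\le2^{-\delta j/2}$. Put
$$a=\sqrt{\delta j\log2},\qquad\varepsilon_j=A_j\ell_j^{-1/p}/a.$$
Apply Lemma 3.2(c) to the coefficients that are not first in their block. For some selection, the risk of $\hat g$ at level $j$ and noise level $\varepsilon_j$ is at least
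$$c\,w_jK_jA_j^p=c\,\omega_jA_j^{p-r}.$$
Make such a selection at every chosen level. Since $\log(1/\varepsilon_j)=O(j)$, we have $\lambda_{\varepsilon_j}\le CA_j\ell_j^{-1/p}$. Therefore
$$\lambda_{\varepsilon_j}^{-(p-r)}R_{\varepsilon_j}(\hat g,\beta,P_0)\ge c\,\ell_j^{(p-r)/(2p)}\longrightarrow\infty.\qquad\square$$

To sum up, for the Besov risk an unbounded gain from grouping must come from one of two sources. The first is a restriction on the joint law of the noise, and joint Gaussianity alone is worth exactly an iterated logarithm. The second is the assumption that certain large coefficients are present and reveal where the others lie. The advantage of μ-thresholding rules comes entirely from the second.
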